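# Robust Dynamic Pricing and Inventory Control with Realized Revenues and Several Capacities Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adida and Perakis proposed two open-loop robust counterparts of a fluid model of pricing and inventory control with no backorders. The general one maximizes worst-case realized profit. The simplified one, adopted for tractability, evaluates revenue at nominal demand. We show that the two are separated by the boundary of computability when production is limited by several machines. We consider rational data, piecewise affine demand intercepts and capacities (jumps allowed), and linear or convex quadratic production costs. In this class one can decide whether the nominal or the simplified problem attains a given profit. For the general problem, which is still convex, no algorithm can do so, even with a fixed number of products and machines and only two nonzero budgets of uncertainty. The proof uses an explicit instance with five products, three machines and strictly convex costs whose unique optimal plan empties and rebuilds an inventory infinitely often. The case of a single machine remains open.

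## 1 Introduction

### 1.1 Motivation

Budgets of uncertainty are popular because they usually leave a problem about as easy as its nominal version. Adida and Perakis [1] brought them to fluid models of pricing and production. They bounded the cumulative deviation of demand up to each time $t$ by a budget $\Gamma_i(t)$.

Their first formulation [1, Section 4.1] maximizes worst-case profit. They observed that the adversary's subproblem then depends on the prices, and they argued informally that this raises the order of complexity. They therefore removed the uncertainty from the revenue term, and showed that the resulting problem has nearly the form of the nominal one.

Was this simplification necessary? The general problem maximizes a concave function over a convex set, and with quadratic costs its time discretizations are convex quadratic programs. One might therefore expect a better reformulation to yield an exact solution method. We prove that no such method exists once the shared capacity is replaced by several machines.

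### 1.2 Some Related Literature and Contributions

Bertsimas and Sim [7] and Bertsimas and Thiele [8] showed that budgets of uncertainty preserve linear programming structure. In continuous time, Bertsimas, Nasrabadi and Paschalidis [6] and Ghate [12] obtained robust counterparts that remain continuous linear programs. Ben-Gigi, Shindin and Shtern [5] recently considered budgets that extend over time, with uncertainty in the objective, and solved the resulting saddle point problems approximately. Without uncertainty, separated linear fluid models have optimal solutions with finitely many pieces under suitable regularity of the data (Anderson, Nash and Perold [2], Pullan [14]). Weiss [18] gave a simplex method for them.

Infinitely many switches in finite time go back to Fuller [10]. Robbins [15] found them at a state constraint of order three. In our example every inventory constraint and every budget constraint has order one. The switches come from the interaction between the firm and the adversary.

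The closest undecidability results that we know concern systems that are not convex. Siegelmann and Sontag [16] simulated Turing machines by saturated linear recursions, and we use their theorem. Gamarnik and Katz [11] proved that stability of the Skorokhod problem is undecidable. The idea of compressing a computation into finite time appears in Asarin and Maler [3]. Fijalkow et al. [9] proved that reachability in discrete time linear systems is undecidable for nonconvex control sets. For convex control sets they gave reductions from the Skolem and Positivity problems. Ben-Amram, Genaim and Masud [4] studied loops given by linear constraints over the integers. We keep all variables real and all constraints convex by running a linear program together with its dual.

Our contributions are as follows.

1. We prove that comparing the optimal value of the general robust problem with a rational number is undecidable, for several machines and the data of Assumption 1 (Theorem 3).
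2. We construct an instance with three machines and strictly convex costs whose unique optimal plan has infinitely many entry and exit times (Theorem 2).
3. For comparison, we verify that the nominal and simplified problems are decidable on the same class of data (Theorem 1). The undecidability is therefore caused by the uncertainty in the revenue.

These results concern exact optimal values. They do not rule out approximation.

### 1.3 Structure of the Paper

Sections 2 and 3 define the problems. Section 4 gives optimality conditions and the five-product instance. Section 5 encodes the halting problem with linear inequalities. Section 6 combines the two constructions, and Section 7 concludes. Appendix A proves Theorem 1.

## 2 Notations and Definitions

We shift time so that the horizon ends at $0$.

**Inputs**

- $[-T,0]$: time horizon;
- $N$, $M$: numbers of products and of machines;
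- $A$: nonnegative $M\times N$ matrix of machine usage, with no zero column;
- $K(t)$: vector of capacity rates;
- $I_i^0\ge0$, $h_i$, $f_i(\cdot)$: initial inventory, holding cost and production cost of product $i$;
- $\alpha_i(t)$, $\beta_i$: intercept and slope of nominal demand;
- $\hat\alpha_i$, $\Gamma_i(t)$: largest deviation of the intercept, and budget of uncertainty.

**Outputs**

- $p_i(t)$, $u_i(t)$: price and production rate, which are bounded measurable functions;
- $d_i(t)=\alpha_i(t)-\beta_ip_i(t)$: nominal demand;
- $I_i(t)=I_i^0+\int_{-T}^t(u_i-d_i)$: nominal inventory.

**Definitions**

A *plan* is a pair $(p,u)$, chosen at the start of the horizon. Plans that agree almost everywhere are identified. An *entry time* or *exit time* is the beginning or the end of a maximal interval on which an inventory stays at its lower bound.

**Assumption 1.** The functions $\alpha_i$ and $K$ are piecewise affine, with finitely many pieces and possibly with jumps. The quantities $\beta_i,h_i,\hat\alpha_i$ are positive constants, and $\hat\alpha_i<\alpha_i(t)/2$. Each $\Gamma_i$ is affine and nonnegative, with slope in $[0,1]$. The production costs are $f_i(u)=c_iu+\gamma_iu^2/2$ with $c_i,\gamma_i\ge0$. All input numbers, including the breakpoints, are rational.

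The capacity constraint of [1] is the case $A=(1,\dots,1)$.

## 3 The Nominal Problem and Its Two Robust Counterparts

The realized demand is $d_i-\hat\alpha_iz_i$, where $z$ belongs to
$$\mathcal F=\Big\{z:\ |z_i(t)|\le1,\ \ \int_{-T}^t|z_i|\le\Gamma_i(t)\quad\forall i,t\Big\}.$$
The realized inventory is $\tilde I_i(t)=I_i(t)+\hat\alpha_i\int_{-T}^tz_i$. It is nonnegative for all $z\in\mathcal F$ exactly when $I_i\ge J_i$, where
$$J_i(t)=\hat\alpha_i\min\{t+T,\Gamma_i(t)\}.$$
Indeed, $|\tilde I_i-I_i|\le J_i$, and the choice $z_i=-\dot J_i/\hat\alpha_i$ is admissible. As in [1], a plan is *feasible* if
$$I_i\ge J_i,\qquad 0\le p_i\le\frac{\alpha_i-\hat\alpha_i}{\beta_i},\qquad u\ge0,\qquad Au\le K.$$

Let $H_i(t)=-h_it$. After integration by parts, the realized profit is
$$\Pi(p,u;z)=\sum_i\int_{-T}^0\Big[(p_i+H_i)(d_i-\hat\alpha_iz_i)-f_i(u_i)-H_iu_i\Big]dt-\sum_ih_iTI_i^0 .$$
The **general robust problem** is
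$$V=\max_{(p,u)\text{ feasible}}\ \inf_{z\in\mathcal F}\ \Pi(p,u;z).$$
Its feasible set is convex, closed and bounded in $L^2$, and its objective is concave and continuous. The maximum is therefore attained whenever a feasible plan exists.

The **simplified robust problem** of [1, Section 4.2] omits the term $-p_i\hat\alpha_iz_i$. Its objective is then $\Pi(p,u;0)-\sum_i\int h_iJ_i$. The **nominal problem** maximizes $\Pi(p,u;0)$ with every $\hat\alpha_i$ replaced by zero in the constraints.

**Theorem 1.** *Under Assumption 1, the nominal and simplified robust problems, when feasible, have piecewise affine optimal plans with a computable bound on the number of pieces. For each of them, it is decidable whether the optimal value is at least a given rational number.*

The proof is in Appendix A.

## 4 Optimal Plans of the General Robust Problem

### 4.1 Optimality Conditions

Let $x\ge0$ be absolutely continuous on $[-T,0]$. We say that a bounded function $\rho$ *supports* $x$ if $\rho$ is nonnegative and nonincreasing, the measure $d\rho$ is carried by $\{x=0\}$, and $\rho(0)x(0)=0$. In that case, every absolutely continuous $\bar x\ge0$ with $\bar x(-T)=x(-T)$ satisfies
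$$\int\rho\,(\dot{\bar x}-\dot x)\,dt=\rho(0)\bar x(0)+\int\bar x\,d(-\rho)\ \ge0. \tag{1}$$

**Proposition 1.** *Let $(p^*,u^*)$ be feasible, let $z^*\in\mathcal F$, and set $\pi_i=p_i^*+H_i$. Suppose that there are bounded measurable functions $\eta(t)\in\mathbb R^M$ and $\rho(t)\in\mathbb R^N$ such that:*

*(a) $\eta>0$ and $Au^*=K$;*

*(b) $\rho_i$ supports $I_i^*-J_i$;*

*(c) $\pi_i=\rho_i+(d_i^*-\hat\alpha_iz_i^*)/\beta_i$;*

*(d) $f_i'(u_i^*)+H_i+(A^{\top}\eta)_i\ge\rho_i$, with equality where $u_i^*>0$;*

*(e) for each $i$, either $\Gamma_i\equiv0$, or $\pi_i$ supports the unused budget $B_i(t)=\Gamma_i(t)-\int_{-T}^tz_i^*$.*

*Then $(p^*,u^*)$ is optimal and $V=\Pi(p^*,u^*;z^*)$. Moreover, every optimal plan satisfies $p=p^*$ and $Au=K$, and it satisfies $u_i=u_i^*$ for each $i$ with $\gamma_i>0$.*

*Proof.* By (e) and (1), we have $\int\pi_iz_i\le\int\pi_iz_i^*$ for all $z\in\mathcal F$. Thus $z^*$ is a worst case for $(p^*,u^*)$. For a feasible plan, define
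$$\mathcal L(p,u)=\Pi(p,u;z^*)+\sum_i\int\rho_i(\dot I_i-\dot I_i^*)+\int\eta\cdot(K-Au).$$
By (a), (b) and (1), both added terms are nonnegative, and they vanish at $(p^*,u^*)$. The integrand of $\mathcal L$ is separable and concave in $(p,u)$. By (c) and (d), the point $(p^*(t),u^*(t))$ maximizes it over $u\ge0$. Hence
$$\inf_{z\in\mathcal F}\Pi(p,u;z)\le\Pi(p,u;z^*)\le\mathcal L(p,u)\le\mathcal L(p^*,u^*)=\Pi(p^*,u^*;z^*).$$
This proves optimality. For any optimal plan all these inequalities are equalities. The second then gives $Au=K$. The third gives the remaining claims, because the integrand is strictly concave in $p$ and in each $u_i$ with $\gamma_i>0$. □

### 4.2 A Self-Similar Switching Pattern

We want two inventories and two unused budgets to reach zero in turn. Set
$$\theta=\frac{51}{29},\qquad a=\frac{383}{88}.$$
For $n\in\mathbb Z$, call $\Phi_n=[-\theta3^{-n},-3^{-n}]$ a *phase of type* $n \bmod 4$. The phases are disjoint and accumulate at $0$. Let $\mathbf 1_k$ be the indicator of the phases of type $k$. For $t\le0$, with subscripts read modulo 4, define
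$$\tau_k(t)=\int_0^t\mathbf 1_k,\qquad y_k(t)=t-\tau_k(t)-a\big(\tau_{k+1}(t)-\tau_{k-1}(t)\big),\qquad X_k(t)=\int_0^ty_k .$$
Note that $\tau_k$ is nondecreasing and that $\tau_k(t/3)=\tau_{k-1}(t)/3$.

**Proposition 2.** *The function $X_k$ vanishes on the phases of type $k$ and is positive between them.*

*Proof.* We have $\dot y_k=1-\mathbf 1_k-a\mathbf 1_{k+1}+a\mathbf 1_{k-1}$, which vanishes on the phases of type $k$. Consider a gap between two consecutive such phases. By scaling, we may take it to be $[-81,-\theta]$. There $\dot y_k$ equals $1-a<0$ on $[-27\theta,-27]$, equals $1+a$ on $[-3\theta,-3]$, and equals $1$ elsewhere. Over the gap,
$$\int\dot y_k=81-\theta-24a(\theta-1)=0,$$
and consequently
$$-2\int t\,\dot y_k=81^2-\theta^2-720a(\theta^2-1)=(81-\theta)(51-29\theta)=0 .$$

The first identity shows that $y_k$ has one and the same value on all phases of type $k$. By continuity at $0$, that value is zero. The second identity then gives $\int y_k=0$ over each gap, so $X_k$ also vanishes on these phases. Within a gap, $y_k$ rises from zero, falls, and rises back to zero. It is thus first positive and then negative, so $X_k>0$ inside the gap. □

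We will also use
$$s=\tau_2-\tau_4,\qquad \sigma=\tau_2+\tau_4 .$$
The function $s$ has slope $1$ on phases of type 2, slope $-1$ on phases of type 4, and slope $0$ elsewhere. It satisfies $s(t/9)=-s(t)/9$, and summing a geometric series gives $s(-1/9)=(\theta-1)/90>0$. Therefore $s$ has exactly one zero in each even phase and no other negative zero. We take $-T$ to be the zero in $\Phi_2$, that is,
$$T=\frac{9+\theta}{90}=\frac{52}{435}.$$
Define the *windows* $E_n=[-T9^{-n},-T9^{-n-1}]$ for $n\ge0$. Then
$$(-1)^ns>0\ \text{ inside }E_n,\qquad \int_{E_n}|s|=81^{-n}\int_{E_0}|s|. \tag{2}$$

### 4.3 An Instance with Infinitely Many Entry and Exit Times

Let $\varepsilon>0$ be a small rational number and let $\beta=1/(3a^2)$. We take five products, with
$$f_i(u)=u^2/2,\quad h_i=\varepsilon,\quad\hat\alpha_i=1,\qquad\beta_1=\beta_3=\beta,\quad\beta_2=\beta_4=\beta_5=2 .$$
The initial inventories are $I_k^0=\varepsilon X_k(-T)/a$ for $k=1,3$, and zero otherwise. Products 1, 3 and 5 have $\Gamma_i\equiv0$ and $z_i^*\equiv0$. For $k=2,4$ we set
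$$\Gamma_k(t)=12\varepsilon X_k(-T)+\frac{t+T}2,\qquad z_k^*=\frac12-12\varepsilon y_k .$$
Then $B_k=12\varepsilon X_k$. Also $\dot J_k=(1+\chi_k)/2$, where $\chi_k$ is the indicator of the initial interval $\{t:\ t+T<24\varepsilon X_k(-T)\}$.

Tables 1 and 2 give the remaining data, together with a candidate solution and its multipliers. The candidate prices are $p_i^*=(\alpha_i-d_i^*)/\beta_i$. The functions $\tau_k$ occur in the solution but not in the data $\alpha_i$ and $K$.

| Product | $\alpha_i$ | $u_i^*$ | $d_i^*$ | $\rho_i$ |
|---|---|---|---|---|
| 1 | $6+4\beta+\varepsilon(\beta-\frac2a)t$ | $3-\varepsilon s$ | $3+\frac\varepsilon a(\tau_1-t)$ | $4-6a\varepsilon\tau_1$ |
| 3 | $6+4\beta+\varepsilon(\beta-\frac2a)t$ | $3+\varepsilon s$ | $3+\frac\varepsilon a(\tau_3-t)$ | $4-6a\varepsilon\tau_3$ |
| $k=2,4$ | $\frac{33}2-\frac{\chi_k}3+50\varepsilon t$ | $3+\frac{\chi_k}6+\varepsilon(\tau_k+48t)$ | $\frac52-\frac{\chi_k}3+\varepsilon(\tau_k+48t)$ | $6+\frac{\chi_k}6+\varepsilon\big(5\tau_k+6a(\tau_{k+1}-\tau_{k-1})-30t\big)$ |
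| 5 | $18-154\varepsilon t$ | $3-\varepsilon\sigma$ | $3-\varepsilon\sigma$ | $6+\varepsilon(\sigma-78t)$ |

Table 1: Products

| Machine | Constraint | $\eta_j$ |
|---|---|---|
| 1 | $u_1+2u_2+u_5\le12+\frac{\chi_2}3+96\varepsilon t$ | $1+\varepsilon(t+s-6a\tau_1)$ |
| 2 | $u_3+2u_4+u_5\le12+\frac{\chi_4}3+96\varepsilon t$ | $1+\varepsilon(t-s-6a\tau_3)$ |
| 3 | $u_2+u_4+u_5\le9+\frac{\chi_2+\chi_4}6+96\varepsilon t$ | $1+\varepsilon\big(2\sigma+6a(\tau_1+\tau_3)-79t\big)$ |

Table 2: Machines

We fix $\varepsilon$ so small that, throughout the horizon,
$$u_i^*,p_i^*,\rho_i,\eta_j>0,\qquad d_i^*>1,\qquad\alpha_i>2,\qquad0<z_2^*,z_4^*<1,\qquad\varepsilon(|s|+T)<1 .$$

**Theorem 2.** *This instance has five products, three machines and strictly convex production costs, and it satisfies Assumption 1. Its general robust problem has a unique optimal plan. Under that plan, product 1 has infinitely many entry and exit times, and the price of product 2 has infinitely many kinks.*

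*Proof.* Table 1 gives $u_k^*-d_k^*=\varepsilon y_k/a$ for $k=1,3$, so $I_k^*=\varepsilon X_k/a\ge0$. For $i=2,4,5$ it gives $u_i^*-d_i^*=\dot J_i$, so $I_i^*=J_i$. Since $\sigma+s=2\tau_2$ and $\sigma-s=2\tau_4$, all three machines are fully loaded. Thus the plan is feasible and (a) holds. Also $z^*\in\mathcal F$, because $0\le z_k^*\le1$ and $B_k\ge0$.

For (b), the functions $\rho_1$ and $\rho_3$ decrease only on the phases of type 1 and 3 respectively, where the corresponding inventories vanish. The functions $\rho_2,\rho_4,\rho_5$ are decreasing, because the phases are disjoint, $6a<30$, and $\chi_k$ is nonincreasing. Every $I_i^*-J_i$ vanishes at time $0$.

For (c), recall that $H_i=-\varepsilon t$ and $6a\beta=2/a$. Both sides of (c) equal
$$4+\frac{3-\varepsilon(t+\tau_k)/a}{\beta}\quad(k=1,3),\qquad 7-\frac{\varepsilon\tau_k}2\quad(k=2,4),$$
and for product 5 both equal $15/2+\varepsilon(\sigma/2-78t)$.

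For $k=2,4$, the function $\pi_k=7-\varepsilon\tau_k/2$ supports $B_k=12\varepsilon X_k$ by Proposition 2. This is (e).

Finally, (d) holds with equality. Adding the entries of the tables gives
$$\rho_1=u_1^*-\varepsilon t+\eta_1,\qquad\rho_2=u_2^*-\varepsilon t+2\eta_1+\eta_3,$$
$$\rho_3=u_3^*-\varepsilon t+\eta_2,\qquad\rho_4=u_4^*-\varepsilon t+2\eta_2+\eta_3,$$
$$\rho_5=u_5^*-\varepsilon t+\eta_1+\eta_2+\eta_3 .$$

By Proposition 1, the candidate is the unique optimal plan. The last claims follow from $I_1^*=\varepsilon X_1/a$ and $p_2^*=7+\varepsilon(t-\tau_2/2)$. □

The optimal plan thus divides a finite horizon into infinitely many windows. We will perform one step of a computation in each of them.

## 5 Computing with Linear Inequalities

Let $\Delta=\{\xi\in\mathbb R^L:\xi\ge0,\ \sum_j\xi_j=1\}$, and let $e_L$ be its last vertex. A *run* of a polytope $\mathcal P\subset\Delta\times\Delta$ is an infinite sequence of real vectors with
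$$\xi_0=e_L,\qquad(\xi_n,\xi_{n+1})\in\mathcal P\quad\forall n\ge0 .$$

Fix a universal Turing machine. Let $\operatorname{sat}$ denote coordinatewise truncation to $[0,1]$. We use the following result.

**Theorem (Siegelmann and Sontag [16]).** *There are a rational square matrix $W_0$, a rational vector $b_0$, and a computable map from input words to rational points $x_0$ of the unit cube, with the following property. The Turing machine fails to halt on the word if and only if the sequence $x_n=\operatorname{sat}(W_0x_{n-1}+b_0)$ has first coordinate zero for every $n\ge1$.*

**Proposition 3.** *There is a fixed $L$ such that, from an input word, one can compute a rational polytope $\mathcal P\subset\Delta\times\Delta$ that has a run if and only if the Turing machine fails to halt on the word. The number of vertices of $\mathcal P$ is bounded independently of the word.*

*Proof.* We have $\operatorname{sat}(\omega)=\omega^+-(\omega-\mathbf 1)^+$, where $\mathbf 1$ is now the vector of ones. Put $\omega_n=W_0x_{n-1}+b_0$, $\bar q_n=(\omega_n^+,(\omega_n-\mathbf 1)^+)$ and $\bar q_0=q_0=(x_0,0)$. Then
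$$\bar q_n=(W\bar q_{n-1}+b)^+,\qquad W=\begin{pmatrix}W_0&-W_0\\W_0&-W_0\end{pmatrix},\quad b=\begin{pmatrix}b_0\\b_0-\mathbf 1\end{pmatrix}.$$
This sequence stays in a fixed rational cube $[0,\Lambda]^k$. Its first coordinate vanishes exactly when that of $x_n$ does.

Choose a rational $\delta\in(0,1)$ with $\delta\|W^\top\|_\infty\le1/4$. Consider sequences $(q_n,\lambda_n,g_n)_{n\ge1}$ in the box
$$q_n\in[0,\Lambda]^k,\qquad\lambda_n\in[0,2]^k,\qquad|g_n|\le\frac{k\Lambda+2\|b\|_1}{1-\delta}.$$
We impose the initial conditions
$$q_1\ge Wq_0+b,\qquad g_1=\lambda_1\cdot Wq_0, \tag{3}$$
and, for every $n\ge1$, the transition conditions
$$\begin{gathered}(q_n)_1=0,\qquad q_{n+1}\ge Wq_n+b,\\ r_n:=\mathbf 1-\lambda_n+\delta W^\top\lambda_{n+1}\ge0,\qquad g_n=\mathbf 1\cdot q_n-b\cdot\lambda_n+\delta g_{n+1}.\end{gathered}\tag{4}$$
Since $q_0$ is given, all these conditions are linear. They describe a discounted linear program, its dual, and a running account of the duality gap. We claim that they have a solution if and only if $(\bar q_n)_1=0$ for all $n\ge1$.

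For any sequence in the box that satisfies (4), boundedness gives $g_1=\sum_{n\ge1}\delta^{n-1}(\mathbf 1\cdot q_n-b\cdot\lambda_n)$. Telescoping then gives
$$g_1-\lambda_1\cdot Wq_0=\sum_{n\ge1}\delta^{n-1}\Big[\lambda_n\cdot(q_n-Wq_{n-1}-b)+r_n\cdot q_n\Big]. \tag{5}$$

Suppose that (3) and (4) hold. The left side of (5) is zero, and each coordinatewise product on the right is nonnegative, so all these products vanish. Moreover,
$$\lambda_n+r_n=\mathbf 1+\delta W^\top\lambda_{n+1}\ge\tfrac12\mathbf 1 .$$
Hence, in every coordinate, one of the inequalities $q_n\ge Wq_{n-1}+b$ and $q_n\ge0$ is tight. This means that $q_n=(Wq_{n-1}+b)^+$. So $q_n=\bar q_n$, and its first coordinate is zero.

Conversely, suppose that $(\bar q_n)_1=0$ for all $n\ge1$. Take $q_n=\bar q_n$, and define $\lambda$ by
$$(\lambda_n)_j=\begin{cases}1+\delta(W^\top\lambda_{n+1})_j&\text{if }(\bar q_n)_j>0,\\0&\text{otherwise.}\end{cases}$$
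The right side is a contraction, in the supremum norm, of the set of sequences in $[0,2]^k$. Thus $\lambda$ exists. Put $g_n=\sum_{l\ge n}\delta^{l-n}(\mathbf 1\cdot q_l-b\cdot\lambda_l)$. The sequence lies in the box and satisfies (4), and the right side of (5) vanishes. So (3) holds as well, which proves the claim.

Finally, take $L=2k+3$ and embed the box in the face $\{\xi_L=0\}$ of $\Delta$ by an injective rational affine map. Conditions (3) define a polytope $\mathcal P_0$ in this face, and conditions (4) define a polytope $\mathcal P_1$ of pairs. Let
$$\mathcal P=\operatorname{conv}\big((\{e_L\}\times\mathcal P_0)\cup\mathcal P_1\big).$$
If $(\xi,\xi')\in\mathcal P$, then $\xi'_L=0$. If in addition $\xi=e_L$ then $\xi'\in\mathcal P_0$, and if $\xi_L=0$ then $(\xi,\xi')\in\mathcal P_1$. The runs of $\mathcal P$ therefore correspond exactly to the solutions of (3) and (4). The dimension and the numbers of inequalities defining $\mathcal P_0$ and $\mathcal P_1$ are fixed, so the number of vertices is bounded. □

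## 6 Undecidability of the General Robust Problem

### 6.1 Adding Gates and Registers

We enlarge the instance of Section 4.3. First, we change the production cost of product 1 to $f_1(u)=2u$. Next, we add $2L+3$ *auxiliary* products:

- two *gates*, labelled $+$ and $-$, with $f_+(u)=u^2/2$ and $f_-(u)=2u+u^2/2$;
- $2L$ *registers*, with $f_j(u)=u$, whose inventories form two vectors $R,R'\in\mathbb R^L$;
- one *filler*, labelled $0$, with $f_0(u)=u$.

Each auxiliary product has $\alpha_j=7+\varepsilon t$, $\beta_j=\hat\alpha_j=1$, $h_j=\varepsilon$ and $\Gamma_j\equiv0$. Let $U$ denote the sum of all auxiliary production rates, and let $\kappa=4L+1$. We add two machines, both with nonnegative coefficients:
$$U\le\kappa,\qquad U+u_1+u_+-u_-\le\kappa+3 . \tag{6}$$

Set
$$u_+^*=\varepsilon\max\{s,0\},\qquad u_-^*=\varepsilon\max\{-s,0\},\qquad u_0^*=1-\frac{\varepsilon|s|}{81},\qquad m_n=\varepsilon\int_{E_n}|s| .$$
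The initial inventories are $I_j^0=\int_{-T}^0(2-u_j^*)$ for $j\in\{+,-,0\}$, together with
$$R(-T)=m_0e_L,\qquad R'(-T)=0 .$$
We call the result the *base instance*. It does not depend on the input word.

A *register path* is an absolutely continuous pair $(R,R')\ge0$ with these initial values whose $2L$ coordinate derivatives lie in $[-1,1]$ and sum to $-\frac{80}{81}\varepsilon|s|$. By (2), $\frac{80}{81}\varepsilon\int_{-T}^0|s|=m_0$, so every register path ends at zero. One example is $R(t)=e_L\int_t^0\frac{80}{81}\varepsilon|s|$ with $R'=0$.

A register path determines a plan as follows. Products 1 to 5 follow Table 1. Every auxiliary product has $d_j=2$. The gates and the filler use the rates $u_j^*$, and register $j$ uses $u_j=2+\dot I_j$.

**Proposition 4.** *The base instance satisfies Assumption 1, and its optimal value $v$ is rational. Every register path determines an optimal plan. Every optimal plan has $U=\kappa$, $u_\pm=u_\pm^*$, and $d_j=2$ for all auxiliary products.*

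*Proof.* Take the plan determined by a register path. Both constraints (6) are tight. For $j\in\{+,-,0\}$ the inventory is $\int_t^0(2-u_j^*)\ge0$. The plan is therefore feasible, and all auxiliary inventories end at zero.

Keep $z^*$ and the multipliers of Section 4.3. For the two machines in (6) and the auxiliary products, take
$$\eta_4=1+\varepsilon(s+t),\qquad\eta_5=1-\varepsilon s,\qquad\rho_j=3,\qquad z_j^*=0 .$$
Conditions (a), (b) and (e) of Proposition 1 are immediate. Condition (c) for an auxiliary product reads $5=3+2$.

It remains to check (d). For product 1 we have $f_1'+\eta_5=3-\varepsilon s$, which is its former marginal cost, so nothing changes. For the registers and the filler, the left side of (d) is $1-\varepsilon t+\eta_4+\eta_5=3$. For the gates it is $3+u_+^*-\varepsilon s$ and $3+u_-^*+\varepsilon s$ respectively. Each of these is at least 3, with equality where that gate is produced. Proposition 1 now gives the claims about optimal plans.

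The number $v=\Pi(p^*,u^*;z^*)$ and the constants in the data are rational combinations of integrals of monomials in $t$, the $\tau_k$ and $|s|$, over intervals with rational endpoints. These functions are piecewise affine with rational pieces, and they are divided by 81 when $t$ is divided by 81. Each integral is thus a rational number plus a geometric series with rational terms and ratio, so it is rational. □

### 6.2 Encoding the Computation in the Capacities

Let $\mathcal P$ be the polytope of Proposition 3. Let $\mathcal C\subset\mathbb R^{2L+2}$ be the cone generated by the vectors
$$\Big(-\xi,\ \frac{\xi'}{81},\ 1,\ 0\Big)\quad\text{and}\quad\Big(\frac{\xi'}{81},\ -\xi,\ 0,\ 1\Big),$$
where $(\xi,\xi')$ ranges over the vertices of $\mathcal P$. Write $u_R$ and $u_{R'}$ for the production rates of the registers. The condition
$$(u_R-2\cdot\mathbf 1,\ u_{R'}-2\cdot\mathbf 1,\ u_+,\ u_-)\in\mathcal C \tag{7}$$
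can be computed as a system of rational inequalities $\ell\cdot u\le\ell_0$ in the auxiliary rates. Their number is bounded independently of the word.

These inequalities may have negative coefficients, so they are not yet capacity constraints. For each of them, we add to the base instance the machine
$$\ell\cdot u+\mu U\le\ell_0+\mu\kappa, \tag{8}$$
where the integer $\mu$ is large enough to make all coefficients nonnegative. When $U=\kappa$, the constraints (8) are equivalent to (7).

We also take $\mu$ large enough that the following plan satisfies (8). Products 1 to 5 follow Table 1, each auxiliary product has $d_j=1$, each register has $u_j=1$, and the gates and the filler are not produced. Such a $\mu$ can be computed, because this plan has constant auxiliary rates and $U=2L<\kappa$. The plan satisfies (6), and its inventories are nonnegative because $I_j^0\ge T$ for $j\in\{+,-,0\}$. So the resulting instance is feasible. By repeating machines if necessary, we make their number independent of the word.

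We obtain the following.

**Theorem 3.** *There are integers $N$ and $M$ and a rational number $v$ for which the following problem is undecidable. Given a feasible instance that satisfies Assumption 1, has $N$ products and $M$ machines, and has only two nonzero budgets of uncertainty, decide whether the optimal value $V$ of the general robust problem satisfies $V\ge v$.*

*Proof.* We show that the instance just constructed has $V\ge v$ if and only if $\mathcal P$ has a run. By Proposition 3, an algorithm for the stated problem would then decide the halting problem.

The new instance is the base instance with additional constraints, and its maximum is attained. Hence $V\ge v$ if and only if some optimal plan of the base instance satisfies (8).

Suppose that such a plan exists. By Proposition 4, it has $U=\kappa$, so (7) holds. It also has $d_j=2$ and $u_\pm=u_\pm^*$. By (2), only one gate is produced inside each window, and (7) becomes
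$$\begin{aligned}(-\dot R,\ 81\dot R')&\in\varepsilon|s|\,\mathcal P&&\text{a.e. on even windows},\\ (-\dot R',\ 81\dot R)&\in\varepsilon|s|\,\mathcal P&&\text{a.e. on odd windows}.\end{aligned}\tag{9}$$

Let $n$ be even, and suppose that $R=m_n\xi_n$ and $R'=0$ at the start of $E_n$, with $\xi_n\in\Delta$. This holds for $n=0$ with $\xi_0=e_L$. Since $\mathcal P$ is convex and compact, integrating (9) over $E_n$ gives
$$\big(m_n\xi_n-R_{\rm end},\ 81R'_{\rm end}\big)\in m_n\mathcal P .$$
The coordinates of the first component must sum to $m_n$, so those of $R_{\rm end}$ sum to zero. Backorders are not allowed, and therefore $R_{\rm end}=0$. Since $m_{n+1}=m_n/81$, we obtain
$$R'_{\rm end}=m_{n+1}\xi_{n+1}\quad\text{with}\quad(\xi_n,\xi_{n+1})\in\mathcal P .$$
On odd windows the same argument applies with $R$ and $R'$ exchanged. By induction, $\mathcal P$ has a run.

Conversely, let $(\xi_n)$ be a run. On $E_n$, set
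$$(\dot R,\dot R')=\begin{cases}\varepsilon|s|\,(-\xi_n,\ \xi_{n+1}/81)&\text{if $n$ is even},\\ \varepsilon|s|\,(\xi_{n+1}/81,\ -\xi_n)&\text{if $n$ is odd}.\end{cases}$$
In window $n$, one of the two vectors falls from $m_n\xi_n$ to zero while the other rises from zero to $m_{n+1}\xi_{n+1}$. This is a register path, so its plan is optimal for the base instance by Proposition 4. The plan satisfies (7) and $U=\kappa$, and hence (8). □

**Corollary 1.** *No algorithm converts every feasible instance of the general robust problem under Assumption 1, with several machines, into a problem of either of the following kinds with the same optimal value:*

1. *a nominal or simplified robust problem under Assumption 1;*
2. *an optimization problem in finitely many real variables, given by finitely many polynomials with rational coefficients.*

*Proof.* Such an algorithm would make $V\ge v$ decidable, by Theorem 1 in the first case and by Tarski's theorem [17] in the second. □

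## 7 Conclusion

With several machines, the difference between the two robust formulations of [1] cannot be removed by reformulation. When revenue is evaluated at nominal demand, an optimal plan has finitely many pieces and the optimal value can be compared exactly with any rational number. When revenue is realized, two cumulative budgets can force infinitely many switches, and this is enough to make the comparison undecidable.

Our constructions depart from the standing assumptions of [1] in three main ways. They use more than one machine, some data have jumps, and Theorem 3 uses some linear production costs. We do not know whether infinitely many switches can occur with a single shared capacity under Assumption 1. Nor do we know whether Theorem 3 holds when all production costs are strictly convex.

## A Appendix: Proof of Theorem 1

The notation of this appendix is local to it. Take an optimal plan, and an interval on which all the data, including $J$, are affine. Rescale the interval to $[0,1]$ and fix the inventories at both ends. With $w=(u,d)$ and $x=I-J$, the plan solves a problem of the form
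$$\min\int_0^1\Big(\tfrac12w^\top Qw+c(t)\cdot w\Big)dt\quad\text{s.t.}\quad Ew\le e(t),\quad\dot x=Gw+g,\quad x\ge0,$$
with $x(0)$ and $x(1)$ given. Here $Q\succeq0$, $E$, $G$ and $g$ are constant, $c$ and $e$ are affine, and the constraints bound $w$. Let $\ell_1,\dots,\ell_m$ be the rows of $E$ and $G$, and put $y=(Ew-e,\ Gw+g)$. We show that some optimal $w$ has fewer than $2^{2^m}$ affine pieces.

In Steps 1 and 2 we suppose that $Q\succ0$. Step 1 is a Lipschitz estimate in the spirit of Hager [13].

**Step 1: a Lipschitz solution.** Discretize with $n$ equal steps, evaluating the data at the midpoints. The step averages of any feasible $w$ are feasible for the discrete problem. Let $w_k$ be the discrete optimum and let $\Delta_k=w_{k+1}-w_k$. The constraints are linear, so Karush–Kuhn–Tucker multipliers exist. Subtracting consecutive stationarity conditions gives
$$Q\Delta_k+\dot c/n=-\sum_j\nu_j\ell_j . \tag{10}$$

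For a row of $E$, the coefficient $\nu_j$ is the increment of its multiplier. For a row of $G$, it is the nonnegative multiplier of the inventory constraint between the two steps. If that multiplier is positive, the inventory is zero there, so $y_{k,j}\le0\le y_{k+1,j}$. In both cases complementary slackness gives
$$\nu_j(y_{k+1,j}-y_{k,j})\ge0,\qquad\nu_j=0\ \text{ if }\ y_{k,j}\,y_{k+1,j}>0 . \tag{11}$$

By Carathéodory's theorem for cones, we may shrink the support of $\nu$ to linearly independent rows while preserving (10) and the signs. Then $|\nu|\le C(|\Delta_k|+1/n)$, with $C$ independent of $n$. Multiply (10) by $\Delta_k$, and use (11) together with $\ell_j\cdot\Delta_k=y_{k+1,j}-y_{k,j}+O(1/n)$. This gives
$$\Delta_k^\top Q\Delta_k\le\frac{C'}n\Big(|\Delta_k|+\frac1n\Big),$$
so $\Delta_k=O(1/n)$. A subsequence of the interpolated solutions therefore converges uniformly to a feasible Lipschitz function $w$. It is optimal, because the step averages of an optimal solution converge to that solution in $L^2$.

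Let $S(t)=\{j:y_j(t)=0\}$. By (11), for large $n$ only rows in $S(t)$ occur in (10) on a neighborhood of $t$. We sum (10) and pass to the limit. For almost every $t$ we obtain
$$Q\dot w+\dot c\in\operatorname{span}\{\ell_j:j\in S(t)\},\qquad\dot y_j=0\quad\forall j\in S(t). \tag{12}$$
The second condition holds because the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

**Step 2: counting pieces.** Since $Q\succ0$, conditions (12) determine $\dot w$ from $S=S(t)$. Denote this vector by $w_S'$, and set $o_S=w_S'+Q^{-1}\dot c$.

Suppose that on some interval $S(t)$ belongs almost everywhere to a family of $r$ sets, each of which occurs on a set of positive measure. Choose $S$ in the family with the largest $o_S^\top Qo_S$. Write $Qo_S=\sum_{j\in S}\lambda_j\ell_j$ and put $\varphi=\sum_{j\in S}\lambda_jy_j$. Then, almost everywhere,
$$\dot\varphi(t)=o_S^\top Q\,(o_{S(t)}-o_S)\le0,$$
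with equality only if $\dot w(t)=w_S'$. Moreover, $\varphi(t)=0$ whenever $S(t)=S$. Hence $w$ is affine on the smallest subinterval containing all times at which $S(t)=S$. On each side of that subinterval, at most $r-1$ sets occur. By induction, $w$ has at most $2^r-1$ pieces, and $r\le2^m$.

**Step 3: semidefinite costs.** Apply Steps 1 and 2 with $Q+\frac1n\mathrm{Id}$ in place of $Q$. The solutions are uniformly bounded and have a bounded number of pieces. Along a subsequence, their breakpoints and their one-sided values at the breakpoints converge. The limit is feasible and optimal for $Q$, and it satisfies the same bound on the number of pieces.

**Step 4: decidability.** Joining the solutions on the successive data intervals gives an optimal plan with a computable bound on the number of pieces. The statement that some feasible plan with at most that many affine pieces earns at least a given rational number is a first-order sentence over the real numbers. Such sentences are decidable [17]. □
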